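\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\kl}[2]{\mathsf{D}_{\mathsf{KL}}\left(#1\middle\|#2\right)}
\newcommand{\qrel}[2]{\mathsf{D}\left(#1\middle\|#2\right)}
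\newcommand{\gk}[2]{\mathsf{K}\left(#1\middle\|#2\right)}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle_x}

\begin{document}
\title[Rounding Embeddings to Word Classes]{Rounding Hilbert Space Embeddings to Word Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum maximum likelihood prediction replaces distributions on a large vocabulary by density operators of dimension $d$. This step loses part of the Kullback--Leibler divergence. We prove that a hard partition of the vocabulary matches the loss up to a constant factor. Fix a finite vocabulary, a reference distribution of full support, and $a,b>1$ with $1/a+1/b=1$. For every embedding there is a random partition into $O((16d)^a\log^5(ed))$ classes such that, for every distribution, the expected loss of divergence from the reference is at most $b$ times that of the embedding. There is no additive error, and no dependence on the vocabulary size or on any eigenvalue. Equivalently, if $X,Y$ are finite classical variables and a $d$-dimensional quantum system $B$ is prepared from $X$, then some function $f$ with this many values satisfies $\MI(X;Y|f(X))\le b\,\MI(X;Y|B)$. For distributions whose likelihood ratio varies by a factor at most $\Lambda$, we show that $d$ classes suffice, with factor $4+\log\Lambda$. We also show that polynomially many classes cannot achieve factor one in general.
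\end{abstract}
\keywords{Covariance embeddings, quantum relative entropy, class-based prediction, approximate sufficiency, information bottleneck}
\maketitle

\section{Introduction}
Predicting a symbol from an alphabet $\cX$ under log loss, after seeing $n\ge|\cX|$ independent samples, has worst-case excess risk of order $|\cX|/n$. For vocabularies of realistic size, a useful predictor must therefore share data between similar symbols. A long-established way to do so is to group the symbols into classes and estimate only the class probabilities \citep{Brown}. A more flexible way is to represent each symbol by a unit vector $\varphi_x$ in a Hilbert space of dimension $d$. A distribution $P$ then becomes the density operator $\rho_P=\sum_xP(x)\proj{\varphi_x}$, its \emph{covariance embedding} \citep{Bach}.

\citet{SW} built a theory of prediction on this representation. Their quantum maximum likelihood predictor (QMLP) estimates $\rho_P$ at rates governed by $d$ and the spectrum of $\rho_P$, rather than by $|\cX|$. These guarantees hold in the embedded domain. Their value for the original problem depends on a question raised at the end of that work: how much of the Kullback--Leibler (KL) divergence does an embedding preserve? For a reference distribution $Q$, such as the overall word frequencies, the part not preserved is
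\[
\Delta_\varphi(P)=\kl{P}{Q}-\qrel{\rho_P}{\rho_Q}.
\]

A partition into $d$ classes is the special case in which all $\varphi_x$ belong to one orthonormal basis. One might expect general embeddings to be far more economical. A space of dimension $d$ contains exponentially many nearly orthogonal vectors, and quantum messages can be exponentially shorter than classical ones in one-way communication \citep{GKKRW}. We show that for a fixed reference this expectation fails as soon as the loss may grow by a constant factor. With $\tilde O(\cdot)$ hiding powers of $\log d$, every embedding is matched within a factor $2$ by $\tilde O(d^2)$ classes, and within a factor $11$ by $\tilde O(d^{1.1})$ classes. In this sense, the dimension needed by a covariance embedding is determined by a classical clustering problem.

\subsection{Contributions}
Throughout, $\cX$ is finite and $Q$ is fixed and has full support.
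\begin{enumerate}[(i)]
\item For conjugate exponents $a,b>1$, we round any $d$-dimensional embedding to a random partition with $O((16d)^a\log^5(ed))$ classes whose expected loss is at most $b\,\Delta_\varphi(P)$, for all $P$ at once (Theorem \ref{thm:main}). No regularity assumption is made. Consequences include two-sided bounds on the optimal embedding dimension, a necessary condition for a positive reverse contraction coefficient at $Q$, and a prediction guarantee on the original vocabulary (Corollary \ref{cor:main}).
\item When the ratio $P/Q$ varies by a factor at most $\Lambda$, we show that $d$ classes suffice, with factor $4+\log\Lambda$ (Theorem \ref{thm:same}). For softmax models with word and context vectors in the unit ball and isotropic contexts, this identifies the smallest average loss in dimension $d$ up to absolute constants (Corollary \ref{cor:softmax}).
\item We show that the exponent $a$ must diverge as $b\downarrow1$ (Theorem \ref{thm:lower}). For factor $1+\eta$ with $\eta$ small, the best exponent lies between a constant times $\eta^{-1/2}/\log(1/\eta)$ and $1+1/\eta$. We do not close this gap.
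\end{enumerate}

\subsection{Related work}
Embeddings with zero loss on a family of distributions are described by the sufficiency theorem of \citet{Petz}. Its quantitative versions \citep{FR,SBT} show that a small loss implies approximate recoverability by a quantum channel. They do not produce a nearby exactly sufficient structure, and for general quantum Markov chains a dimension-free statement of that kind is false \citep{ILW}. Theorem \ref{thm:main} gives such a statement, with a linear error bound, when the data are classical. \citet{ALT} study the related problem of blind compression of classical distributions under a different error criterion.

\citet{FW} proved that preparing and then measuring a $d$-level quantum system can be simulated with $d$ classical levels and shared randomness. This does not control $\qrel{\rho_P}{\rho_Q}$, which in general exceeds what any single measurement achieves. Indeed, \citet{HY} found information bottleneck problems in which a quantum memory strictly outperforms a classical one of equal size. Our results limit such advantages when the labels are classical and the constraint is on the memory size. Existing bounds on the size of an information-preserving quantizer \citep{BNOP,HW,WCDHW} depend on the label alphabet. Ours compare with the best embedding for the instance at hand.

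Several ingredients of our proofs are borrowed. Replacing a quantum message by a short list of examples goes back to \citet{Aaronson}; see \citet{JZ} for protocols that compress random examples. We use the matrix Bayes rule of \citet{WK}, the averaging of sequential predictors as in \citet{YB}, and a determinant argument familiar from linear bandits \citep{APS}. To avoid additive errors we use the operator layer cake theorem of \citet{CL}, which is closely related to the integral formula of \citet{Frenkel}. The example in Theorem \ref{thm:lower} extends the hidden matching construction of \citet{GKKRW} and uses hypercontractivity as they do.

\section{Preliminaries}
\subsection{Notation}
Logarithms are natural. We write $\cP(\cX)$ for the set of probability mass functions on $\cX$, and $\HH_d$ for a complex Hilbert space of dimension $d$. The identity operator is $I$, and $\norm{\cdot}$ is the vector norm or the operator norm. For self-adjoint $A,A'$, the projection onto the positive spectral subspace of $A-A'$ is $\{A>A'\}$. Given unit vectors $(\varphi_x)_{x\in\cX}$, we abbreviate $\av{A}\coloneqq\langle\varphi_x,A\varphi_x\rangle$. Mutual information is denoted by $\MI$.

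For $s,t>0$ and positive vectors $\pi,c$ indexed by a finite set, let
\[
\Psi(s,t)\coloneqq s\log\frac st-s+t,\qquad \gk{\pi}{c}\coloneqq\sum_y\Psi\big(\pi(y),c(y)\big).
\]
Then $\Psi\ge0$, and $\mathsf K$ equals the KL divergence on probability vectors. A weighted sum $\sum_iw_i\Psi(s_i,t)$ is minimized when $t$ is the weighted mean of the $s_i$.

\subsection{Quantum Relative Entropy and the Operator Logarithm}
The quantum relative entropy $\qrel{\rho}{\sigma}\coloneqq\tr{\rho(\log\rho-\log\sigma)}$ is jointly convex and satisfies the data-processing inequality. The derivative of the logarithm at $\sigma>0$ is
\[
\cT_\sigma(A)\coloneqq\int_0^\infty(\sigma+uI)^{-1}A(\sigma+uI)^{-1}du .
\]
This map is positive, is self-adjoint for the trace inner product, and satisfies $\cT_\sigma(\sigma)=I$. We use the following known results.
\begin{enumerate}[(F1)]
\item \citep[Theorem 6]{Lieb} For self-adjoint $A$, the map $\tau\mapsto\tr{\exp(A+\log\tau)}$ is concave on positive definite operators. Being homogeneous of degree one, it is superadditive.
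\item \citep[Theorem B.1]{CL} For $\sigma>0$ and $\tau\ge0$, we have $\cT_\sigma(\tau)=\int_0^\infty\{\tau>\gamma\sigma\}\,d\gamma$.
\item \citep[Theorem 3]{FW} Let $(\varphi_x)_{x\in\cX}$ be unit vectors in $\HH_d$, and let $(E_z)$ be a finite positive operator-valued measure (POVM). There is a random map $g$ on $\cX$, always taking at most $d$ values, with $\PP(g(x)=z)=\av{E_z}$ for all $x,z$.
\end{enumerate}

\section{Prediction task}
We observe independent samples $X_1,\dots,X_n$ from an unknown $P\in\cP(\cX)$ and output a distribution $\hat P$. Its excess log loss on a new sample is $\mathsf D_{\mathsf{KL}}(P\|\hat P)$. A reference $Q\in\cP(\cX)$ with $Q>0$ is known in advance.

\subsection{Embeddings, Partitions and Information Loss}
An \emph{embedding} of dimension $d$ assigns a unit vector $\varphi_x\in\HH_d$ to each $x\in\cX$. We assume that these vectors span $\HH_d$, so that $\sigma\coloneqq\rho_Q>0$. This is no restriction, since our upper bounds increase with $d$. A \emph{partition} into $M$ classes is a map $f$ on $\cX$ with at most $M$ values, and $P_f$ is the image of $P$ under $f$. The \emph{information losses} are
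\[
\Delta_\varphi(P)\coloneqq\kl PQ-\qrel{\rho_P}{\sigma},\qquad
\Delta_f(P)\coloneqq\kl PQ-\kl{P_f}{Q_f}.
\]
Both are continuous in $P$ and lie between $0$ and $\kl PQ$.

The loss $\Delta_\varphi$ bounds the price of predicting in the embedded domain. To see this, consider the POVM $E_x\coloneqq Q(x)\cT_\sigma(\proj{\varphi_x})$, which is the integral form of the pretty good measurement \citep{BT}. For a state $\tau$, let $\cR\tau(x)\coloneqq\tr{E_x\tau}$. The next inequality is a version, for classical inputs, of the entropy difference lemma of \citet{GJLL}.

\begin{prop}[Decoding an embedded predictor]\label{prop:dec}
For every $P\in\cP(\cX)$ and every state $\tau>0$,
\begin{equation}\label{eq:dec}
\kl{P}{\cR\tau}\le\Delta_\varphi(P)+\qrel{\rho_P}{\tau}.
\end{equation}
\end{prop}
When $\tau$ is the smoothed QMLP, the last term is the estimation error bounded by \citet{SW}. Our subject is the first term.

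It is also natural to average over contexts. Let $(X,Y)$ be a pair of finite classical random variables with $X\sim Q$, and let $B$ be a quantum system prepared in the state $\varphi_X$. Define
\[
L_\varphi\coloneqq\EE\,\Delta_\varphi(P_{X|Y})=\MI(X;Y|B),\qquad
L_f\coloneqq\EE\,\Delta_f(P_{X|Y})=\MI(X;Y|f(X)).
\]
Thus $L_f$ is also the increase in optimal log loss when $Y$ is predicted from the class of $X$ instead of from $X$.

\section{Main Results}
\subsection{Rounding an Arbitrary Embedding}
Our main result applies to every embedding.

\begin{theorem}[Rounding]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $a,b>1$ satisfy $1/a+1/b=1$, and set
\[
M_a(d)\coloneqq C(16d)^a\log^5(ed).
\]
Let $\cX$ be finite, let $Q\in\cP(\cX)$ have full support, and let $\varphi$ be an embedding of dimension $d$.
\begin{enumerate}[(i)]
\item For every pair $(X,Y)$ of finite classical variables with $X\sim Q$, there is a partition $f$ into at most $M_a(d)$ classes with $L_f\le bL_\varphi$.
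\item There is a random partition $f$ into at most $M_a(d)$ classes such that
\begin{equation}\label{eq:main}
\EE\,\Delta_f(P)\le b\,\Delta_\varphi(P)\qquad\text{for all }P\in\cP(\cX).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:main} can be rewritten as an upper bound on quantum relative entropy by two classical divergences:
\[
\qrel{\rho_P}{\rho_Q}\le\frac1a\kl PQ+\frac1b\,\EE\,\kl{P_f}{Q_f}.
\]
Since $C$ is absolute, $a$ may depend on $d$. Taking $a=1+1/\log(ed)$ gives $O(d\log^5(ed))$ classes and the factor $2+\log d$.

The proof (see Section \ref{sec:pfmain}) assigns a loss $\delta_x$ to each symbol and builds a codebook that approximates $P_{Y|X=x}$ to accuracy $b\delta_x$. Symbols with comparable losses can be served by random centers generated by a sequential predictor. The losses may, however, occupy arbitrarily many scales. To handle this, we show that symbols with much smaller loss than $x$ behave almost classically at the scale of $x$. Each scale then pays only for the new directions of $\HH_d$ that it introduces.

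\begin{remark}[Mixed states]
Theorem \ref{thm:main} remains true if the symbols are mapped to mixed states. Draw each $\varphi_x$ at random from the spectral decomposition of its state. By joint convexity, the expected loss of this pure embedding is at most the loss of the mixed one, and the theorem applies to each realization.
\end{remark}

\begin{cor}[Dimension, reverse contraction and prediction]\label{cor:main}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}[(i)]
\item Given $(X,Y)$ and $\epsilon\ge0$, let $d^\star(\epsilon)$ be the least dimension of an embedding with $L_\varphi\le\epsilon$. Let $M^\star(\epsilon)$ be the least size of a partition with $L_f\le\epsilon$. Then
\[
d^\star(\epsilon)\le M^\star(\epsilon)\qquad\text{and}\qquad M^\star(b\epsilon)\le M_a\big(d^\star(\epsilon)\big).
\]
\item Let $0<\eta\le1$. If $\qrel{\rho_P}{\rho_Q}\ge\eta\,\kl PQ$ on a set of distributions $P$, then some random partition into at most $M_{2/\eta}(d)$ classes satisfies $\EE\,\kl{P_f}{Q_f}\ge\frac{\eta}{2-\eta}\kl PQ$ on that set.
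\item There is a randomized predictor $\hat P$, which uses the sample only through class counts, such that
\[
\EE\,\mathsf D_{\mathsf{KL}}(P\|\hat P)\le b\,\Delta_\varphi(P)+\frac{M_a(d)}{n+1}\qquad\text{for all }P\in\cP(\cX).
\]
\end{enumerate}
\end{cor}
Part $(iii)$ is a class-based counterpart of \eqref{eq:dec}. It concerns the true next-symbol distribution and involves no eigenvalue of $\rho_P$ or $\rho_Q$.

\subsection{Rounding Without Additional Classes}
For Hellinger-type loss, or for bounded likelihood ratios, the number of classes need not exceed the dimension.

\begin{theorem}[Rounding to $d$ classes]\label{thm:same}
Let $\cX$ be finite, let $Q>0$, and let $\varphi$ have dimension $d$. There is a random map $g:\cX\to\cX$ with at most $d$ values such that, for every $P\in\cP(\cX)$ and $h\coloneqq P/Q$,
\begin{equation}\label{eq:hell}
\EE\sum_xQ(x)\Big(\sqrt{h(x)}-\sqrt{h(g(x))}\Big)^2\le2\Delta_\varphi(P).
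\end{equation}
If moreover $\max h\le\Lambda\min h$, then $\EE\,\Delta_g(P)\le(4+\log\Lambda)\Delta_\varphi(P)$.
\end{theorem}

The proof (see Section \ref{sec:pfsame}) bounds $\Delta_\varphi$ from below by the Dirichlet form of a reversible Markov kernel, and then applies (F3). As an application, consider the softmax output layer of a language model.

\begin{cor}[Softmax models]\label{cor:softmax}
Let $(v_x)_{x\in\cX}$ lie in the unit ball of $\RR^k$, and let $P_w(x)\propto Q(x)e^{\langle w,v_x\rangle}$. Let $w$ be a random vector in the unit ball with $\EE[ww^{\mathsf T}]=\kappa I$. Define the $d$-means cost
\[
V_d\coloneqq\min_{c_1,\dots,c_d\in\RR^k}\sum_xQ(x)\min_j\norm{v_x-c_j}^2 .
\]
Then, with the infimum over embeddings of dimension at most $d$,
\[
\frac{\kappa}{8e^2}V_d\le\inf_\varphi\EE\,\Delta_\varphi(P_w)\le\frac{e^2\kappa}{2}V_d .
\]
\end{cor}

For example, let $Q$ be uniform and let the $v_x$ form a regular grid in $[0,k^{-1/2}]^k$. Counting grid points in balls gives $V_d\ge c_kd^{-2/k}$ for $d\le|\cX|/2$, with $c_k>0$. Average loss $\epsilon$ then requires $d\ge\min\{|\cX|/2,\,c_k'(\kappa/\epsilon)^{k/2}\}$ for some $c'_k>0$. Thus the usual curse of dimensionality of quantization appears in the first term of \eqref{eq:dec}, whichever embedding is used.

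\subsection{Limits of Rounding}
The factor $b$ in Theorem \ref{thm:main} cannot be replaced by one.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $a\ge1$, the following holds for infinitely many $d$. There are a pair $(X,Y)$ of finite variables and an embedding of dimension $d$ with $L_\varphi>0$ such that every partition into at most $d^a$ classes satisfies
\[
L_f\ge\Big(1+\frac{c}{a^2\log^2(2a)}\Big)L_\varphi .
\]
\end{theorem}

\section{Proofs}
\subsection{Proof of Proposition \ref{prop:dec}}
For $t>0$, operator concavity of the logarithm gives
\[
\log(\tau/t)-\log\sigma\le\cT_\sigma(\tau/t-\sigma)=\cT_\sigma(\tau)/t-I .
\]
Take the expectation in $\varphi_x$ and choose $t=\av{\cT_\sigma(\tau)}=\cR\tau(x)/Q(x)$. This yields
\[
\av{\log\tau-\log\sigma}\le\log\frac{\cR\tau(x)}{Q(x)}.
\]
Averaging over $x\sim P$ gives $\qrel{\rho_P}{\sigma}-\qrel{\rho_P}{\tau}\le\kl PQ-\kl{P}{\cR\tau}$, which is \eqref{eq:dec}.

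\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
We begin with Part $(i)$. Let $Y$ take values in $\cY$, and write $\pi_x\coloneqq P_{Y|X=x}$. Both $L_\varphi$ and $L_f$ are continuous in $(\pi_x)$, and $\cX$ has finitely many partitions. We may therefore assume $\pi_x(y)>0$ for all $x,y$. Set
\begin{gather*}
\tau_y\coloneqq\sum_xQ(x)\pi_x(y)\proj{\varphi_x}>0,\qquad H_y\coloneqq\log\tau_y-\log\sigma,\\
\delta_x\coloneqq\sum_y\pi_x(y)\big(\log\pi_x(y)-\av{H_y}\big).
\end{gather*}
Then $\sum_y\tau_y=\sigma$. Since $\tau_y=P_Y(y)\rho_{P_{X|Y=y}}$, expanding the definition of $L_\varphi$ gives $L_\varphi=\sum_xQ(x)\delta_x$.

It suffices to construct a random set $\mathcal C\subset(0,\infty)^{\cY}$ of at most $M_a(d)$ centers with
\begin{equation}\label{eq:goal}
\EE\min_{c\in\mathcal C}\gk{\pi_x}{c}\le b\,\delta_x\qquad\text{for every }x\in\cX.
\end{equation}
Indeed, some realization then satisfies $\sum_xQ(x)\min_c\gk{\pi_x}{c}\le bL_\varphi$. Let $f$ send each symbol to its best center. Replacing each center by the $Q$-weighted mean of $\pi_x$ over its class can only decrease the sum, and turns it into $L_f$.

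\subsubsection{An integral formula for the loss of a symbol}
For $s,v>0$, let $W_s(v)\coloneqq2|v^2-s|/v$. This function decreases on $(0,\sqrt s]$ and increases on $[\sqrt s,\infty)$. It satisfies
\begin{equation}\label{eq:W}
\Psi(s,t)=\Big|\int_{\sqrt s}^{\sqrt t}W_s(v)\,dv\Big|,\qquad W_s(v)\ge2|v-\sqrt s|,\qquad W_s(v)\le4(v-\sqrt s)\ \text{ if }v\ge\sqrt s.
\end{equation}
For $y\in\cY$ and $v>0$, define
\[
\Pi_{y,v}\coloneqq\{\tau_y>v^2\sigma\},\qquad\chi_x(y,v)\coloneqq\ind[\pi_x(y)>v^2],\qquad
\varepsilon_x(y,v)\coloneqq\norm{\big(\Pi_{y,v}-\chi_x(y,v)I\big)\varphi_x}^2 .
\]
Thus $\varepsilon_x(y,v)$ is the probability that measuring $\Pi_{y,v}$ on $\varphi_x$ fails to return the bit $\chi_x(y,v)$.

\begin{lemma}\label{lem:layer}
For every $x$, we have $\delta_x=\sum_y\int_0^\infty W_{\pi_x(y)}(v)\,\varepsilon_x(y,v)\,dv$. In particular, $\delta_x\ge0$.
\end{lemma}
\begin{proof}
Fix $y$ and let $\Pi(\gamma)\coloneqq\{\tau_y>\gamma\sigma\}$. By (F2) and the substitution $u=\gamma/(1+z\gamma)$,
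\[
\frac{d}{dz}\log(\sigma+z\tau_y)=\int_0^\infty\{\tau_y>u(\sigma+z\tau_y)\}\,du=\int_0^\infty\frac{\Pi(\gamma)}{(1+z\gamma)^2}\,d\gamma .
\]
Integrating over $z\in[0,Z]$ and subtracting $\log(1+Z)I$ gives
\[
\log\frac{\sigma+Z\tau_y}{1+Z}-\log\sigma=\int_0^\infty\frac{\Pi(\gamma)-\ind[\gamma<1]I}{\gamma+1/Z}\,d\gamma .
\]
The numerator vanishes outside a compact subset of $(0,\infty)$. Letting $Z\to\infty$, we get $H_y=\int_0^\infty(\Pi(\gamma)-\ind[\gamma<1]I)\,d\gamma/\gamma$. With $s=\pi_x(y)$ and $\gamma=v^2$, the $y$th integral in the lemma equals
\[
\int_0^\infty\Big(\frac s\gamma-1\Big)\big(\ind[\gamma<s]-\av{\Pi(\gamma)}\big)d\gamma
=s\big(\log s-\av{H_y}\big)-s+\av{\cT_\sigma(\tau_y)} .
\]
After summing over $y$, the last two terms cancel because $\cT_\sigma(\sigma)=I$.
\end{proof}

\subsubsection{Centers from anchors}
Set
\[
\theta\coloneqq\frac{1}{12a\log(ed)}\le\frac1{12}.
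\]
Scan the symbols in nondecreasing order of $\delta_x$, starting with $A_0\coloneqq\theta I$. Suppose that $j$ \emph{anchors} have been selected when $x$ is reached. If $\av{A_j^{-1}}>1$, select $x_{j+1}\coloneqq x$ and put $A_{j+1}\coloneqq A_j+\proj{\varphi_x}$. The first symbol is always selected. Let $m$ be the final number of anchors.

Each selection at least doubles the determinant, so $2^m\theta^d\le\det A_m\le(\theta+m/d)^d$. For $u=m/d$, this gives $2^u\le(1+u)/\theta\le2^{1+u/2}/\theta$. Hence
\begin{equation}\label{eq:m}
m\le2d\log_2(2/\theta).
\end{equation}

Define $F_j\coloneqq I-\theta A_j^{-1}$. Then $0=F_0\le F_1\le\dots\le F_m\le I$, and $F_j-F_i$ has rank at most $j-i$ for $i\le j$. Let $J(x)\ge1$ be the number of anchors just after $x$ has been scanned. We have $\av{A_{J(x)}^{-1}}\le1$. This is the rejection rule if $x$ is not an anchor, and follows from $A_{J(x)}\ge\proj{\varphi_x}$ if it is. Therefore
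\begin{equation}\label{eq:span}
\av{F_{J(x)}}\ge1-\theta,\qquad\delta_{x_{J(x)}}\le\delta_x .
\end{equation}

\begin{lemma}\label{lem:anchor}
Let $\Gamma\coloneqq768m^8\theta^{-7}$. There are $c_1,\dots,c_m\in(0,\infty)^{\cY}$ such that, for all $x\in\cX$ and $1\le J\le m$,
\begin{equation}\label{eq:anchor}
\big(\av{F_J}-\theta\big)\min_{j\le J}\gk{\pi_x}{c_j}\le(1+3\theta)\delta_x+\Gamma\delta_{x_J}.
\end{equation}
In particular, every $x$ satisfies
\begin{equation}\label{eq:fallback}
\min_{j\le m}\gk{\pi_x}{c_j}\le2\Gamma\delta_x .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi\coloneqq\theta^3/(4m^3)$. Call $(y,v)$ \emph{$j$-good} if $\varepsilon_{x_l}(y,v)\le\xi^2$ for all $l\le j$. Let $\ell_j(y)$ be the Lebesgue measure of the set of $v$ for which $(y,v)$ is not $j$-good. By \eqref{eq:W}, the integral of any $W_s$ over a set of measure $\ell$ is at least $\ell^2/2$. Applying Lemma \ref{lem:layer} to each anchor, and then the Cauchy--Schwarz inequality, gives
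\begin{equation}\label{eq:bad}
\sum_y\ell_j(y)^2\le\frac{2m}{\xi^2}\sum_{l\le j}\delta_{x_l}\le\frac{2m^2}{\xi^2}\delta_{x_j}.
\end{equation}
Define the centers by
\[
c_j(y)\coloneqq\Big(\sqrt{\pi_{x_j}(y)}+\ell_j(y)\Big)^2 .
\]
Now fix $x$ and $J$, and put $p_j\coloneqq\av{F_j-F_{j-1}}\ge0$.

\emph{Step 1.} We claim that at every $j$-good pair $(y,v)$,
\begin{equation}\label{eq:claim}
\sum_{l\le j}p_l\,|\chi_{x_l}-\chi_x|\le\varepsilon_x+\theta^2/m .
\end{equation}
Write $\Pi=\Pi_{y,v}$. For $l\le j$, let $u_l$ be the projection of $\varphi_{x_l}$ onto the eigenspace of $\Pi$ with eigenvalue $\chi_{x_l}$. Then $\norm{u_l-\varphi_{x_l}}\le\xi$. Define $\tilde A_l,\tilde F_l,\tilde p_l$ as before, with the vectors $u_l$ in place of the anchor vectors. We have $\|\tilde A_l-A_l\|\le2m\xi$, and both operators are at least $\theta I$. Hence $\|\tilde F_l-F_l\|\le2m\xi/\theta$, and
\[
\sum_{l\le j}|\tilde p_l-p_l|\le4m^2\xi/\theta=\theta^2/m .
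\]
Each $\tilde A_l$ commutes with $\Pi$. By the Sherman--Morrison formula, $\tilde F_l-\tilde F_{l-1}$ is positive semidefinite with range spanned by $\tilde A_{l-1}^{-1}u_l$. This vector lies in the eigenspace of $\Pi$ with eigenvalue $\chi_{x_l}$. The sum of these increments over $l\le j$ with $\chi_{x_l}\ne\chi_x$ is thus supported on the eigenspace with eigenvalue $1-\chi_x$, and it is at most $I$. Its expectation in $\varphi_x$ is therefore at most $\varepsilon_x$. This proves \eqref{eq:claim}.

\emph{Step 2.} We remove the additive error. Let $\cH\coloneqq\{j\le J:p_j\ge\theta/m\}$, so that
\begin{equation}\label{eq:heavy}
\av{F_J}-\theta\le\sum_{j\in\cH}p_j\le1 .
\end{equation}
For any $(y,v)$, set
\[
S(y,v)\coloneqq\sum_{j\in\cH}p_j\,\ind[(y,v)\text{ is $j$-good}]\,|\chi_{x_j}-\chi_x| .
\]
If $S\neq0$, then $S\ge\theta/m$. In that case \eqref{eq:claim}, applied with the largest $j\le J$ for which $(y,v)$ is $j$-good, gives $S\le\varepsilon_x+\theta S$. Thus $(1-\theta)S\le\varepsilon_x$ everywhere. Let $G_j(y)$ be the integral of $W_{\pi_x(y)}$ over those $v$ between $\sqrt{\pi_x(y)}$ and $\sqrt{\pi_{x_j}(y)}$ for which $(y,v)$ is $j$-good. Lemma \ref{lem:layer} yields
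\begin{equation}\label{eq:G}
(1-\theta)\sum_{j\in\cH}p_j\sum_yG_j(y)\le\delta_x .
\end{equation}

\emph{Step 3.} We account for the pairs that are not good. Fix $j,y$, and write $s=\pi_x(y)$, $t=\pi_{x_j}(y)$, $\ell=\ell_j(y)$ and $c=c_j(y)$. Obtain $v_0$ by moving $\sqrt t$ a distance $\ell$ towards $\sqrt s$, stopping if $\sqrt s$ is reached. On each side of $\sqrt s$, the function $W_s$ increases with the distance from $\sqrt s$. Hence $G_j(y)\ge\Psi(s,v_0^2)$.

If $\sqrt t+\ell\le\sqrt s$, then $c=v_0^2$. Otherwise $\sqrt s\le v_0\le\sqrt c\le v_0+2\ell$. With $z=v_0-\sqrt s$, \eqref{eq:W} then gives $z^2\le\Psi(s,v_0^2)$ and
\[
\Psi(s,c)-\Psi(s,v_0^2)\le8z\ell+8\ell^2\le\theta z^2+24\ell^2/\theta .
\]
In both cases, $\Psi(s,c)\le(1+\theta)G_j(y)+24\ell^2/\theta$. Summing over $y$, and using \eqref{eq:bad} and $48m^2/(\theta\xi^2)=\Gamma$, we obtain
\[
\gk{\pi_x}{c_j}\le(1+\theta)\sum_yG_j(y)+\Gamma\delta_{x_j}.
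\]
Multiply by $p_j$ and sum over $j\in\cH$. Since $(1+\theta)/(1-\theta)\le1+3\theta$, \eqref{eq:heavy} and \eqref{eq:G} give \eqref{eq:anchor}. Taking $J=J(x)$ and using \eqref{eq:span} gives \eqref{eq:fallback}.
\end{proof}

\subsubsection{Centers from a sequential predictor}
The next lemma serves symbols whose losses lie at a given scale.

\begin{lemma}\label{lem:sample}
Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. For every state $\omega>0$ and integer $n\ge1$, there is a probability distribution $\mu_{\omega,n}$ on positive elements of $\cP(\cY)$ with the following property. If $n\delta_x\ge1$ and $(n-1)\delta_x\le2$, then
\[
\mu_{\omega,n}\big\{c:\kl{\pi_x}{c}\le\beta\delta_x\big\}\ge\lambda^{-2}e^{-\lambda},\qquad\lambda\coloneqq\alpha\big(2-\av{\log\omega}\big).
\]
\end{lemma}
\begin{proof}
For $y^t\in\cY^t$, $t\ge0$, set
\[
Z(y^t)\coloneqq\operatorname{Tr}\Big[\exp\Big(\log\omega+\sum_{i\le t}H_{y_i}\Big)\Big],\qquad
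q(y|y^t)\coloneqq\frac{Z(y^ty)}{\sum_{y'}Z(y^ty')} .
\]
Let $q$ also denote the law of the process with these conditional probabilities. By (F1) and $\sum_y\tau_y=\sigma$, we have $\sum_yZ(y^ty)\le Z(y^t)$. Also, $Z=1$ on the empty sequence. Thus, for every $x$,
\begin{equation}\label{eq:bayes}
q(y^t)\ge Z(y^t)\ge\exp\Big(\av{\log\omega}+\sum_{i\le t}\av{H_{y_i}}\Big).
\end{equation}
For $i\ge1$, define the block average
\[
c^{(i)}\coloneqq\frac1n\sum_{t=(i-1)n}^{in-1}q(\cdot|Y^t),
\]
which is a function of $Y^{in-1}$. To sample from $\mu_{\omega,n}$, draw $i$ with probability $1/(i(i+1))$, draw $Y^{in-1}$ from $q$, and output $c^{(i)}$. This procedure does not depend on $x$.

Fix $x$ as in the statement, and write $\pi=\pi_x$, $\delta=\delta_x$ and $D=-\av{\log\omega}\ge0$. From now on, let $Y_1,Y_2,\dots$ be independent with law $\pi$, and let $\pi(Y^t)\coloneqq\prod_{i\le t}\pi(Y_i)$. By \eqref{eq:bayes},
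\begin{equation}\label{eq:lr}
\log\frac{\pi(Y^t)}{q(Y^t)}\le D+\sum_{i\le t}\zeta_i,\qquad\zeta_i\coloneqq\log\pi(Y_i)-\av{H_{Y_i}} .
\end{equation}
The $\zeta_i$ are bounded, independent and identically distributed, with mean $\delta$.

Let $i_\star$ be the first $i$ with $\mathsf D_{\mathsf{KL}}(\pi\|c^{(i)})\le\beta\delta$. For $r\ge1$, put $i_r=\min\{i_\star,r\}$ and $V_r=n\delta\,\EE[i_r-1]$. Then $T_r=ni_r-1$ is a bounded stopping time, and $\delta\,\EE T_r\le V_r+2$. We have
\[
\beta V_r\stackrel{(a)}{\le}\EE\sum_{t<T_r}\kl{\pi}{q(\cdot|Y^t)}\stackrel{(b)}{=}\EE\log\frac{\pi(Y^{T_r})}{q(Y^{T_r})}\stackrel{(c)}{\le}D+2+V_r .
\]
Here $(a)$ uses convexity of the KL divergence on each of the first $i_r-1$ blocks, $(b)$ is optional stopping, and $(c)$ follows from \eqref{eq:lr} and Wald's identity. Hence $V_r\le(\alpha-1)(D+2)$. Letting $r\to\infty$ and using $n\delta\ge1$, we find that $i_\star$ and $T=ni_\star-1$ are integrable, with
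\[
1+\EE i_\star\le\lambda,\qquad D+\delta\,\EE T\le\lambda .
\]
A change of measure, followed by \eqref{eq:lr}, Jensen's inequality and Wald's identity, now gives
\begin{align*}
\mu_{\omega,n}\big\{c:\kl{\pi}{c}\le\beta\delta\big\}
&\ge\sum_{i\ge1}\frac{q(i_\star=i)}{i(i+1)}
=\EE\bigg[\frac{q(Y^T)}{\pi(Y^T)\,i_\star(i_\star+1)}\bigg]\\
&\ge\frac{\exp(-D-\delta\,\EE T)}{(1+\EE i_\star)^2}\ge\lambda^{-2}e^{-\lambda}.\qedhere
\end{align*}
\end{proof}

\subsubsection{The codebook}
For $k\in\mathbb Z$, let $J_k^+$ be the number of anchors with loss less than $2^{k+1}$. Let $J_k^-$ be the number with loss at most $\theta2^k/\Gamma$. Let $\mathsf P_k$ be the projection onto the range of $F_{J_k^+}-F_{J_k^-}$, and let $r_k\le J_k^+-J_k^-$ be its rank. An anchor with loss $\delta$ contributes to $J_k^+-J_k^-$ only if $\delta/2<2^k<\Gamma\delta/\theta$. Therefore
\begin{equation}\label{eq:ranks}
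\sum_kr_k\le m\log_2(4\Gamma/\theta).
\end{equation}
For each $k$ with $r_k\ge1$, define
\[
\omega_k\coloneqq\frac12\Big(\frac{\mathsf P_k}{r_k}+\frac Id\Big),\qquad n_k\coloneqq\lceil2^{-k}\rceil,\qquad
N_k\coloneqq16e\,a^2\log^2(ed)\,(2e^2d)^a\,\frac{r_k}{d}.
\]
The codebook $\mathcal C$ consists of $c_1,\dots,c_m$ and, for each such $k$, of $\lceil N_k\log(2\Gamma a^2/\theta)\rceil$ independent draws from $\mu_{\omega_k,n_k}$.

To bound its size, put $\mathsf L=a\log(ed)$. By \eqref{eq:m}, $m=O(d\mathsf L)$ and $\log(\Gamma a^2/\theta)=O(\mathsf L)$, with absolute constants. Then \eqref{eq:ranks} gives $|\mathcal C|=O((2e^2d)^a\mathsf L^5)$. Since $2e^2<16$, we have $a^5(2e^2)^a=O(16^a)$. Hence $|\mathcal C|\le M_a(d)$ for a suitable absolute $C$.

It remains to check \eqref{eq:goal}. If $\delta_x=0$, it follows from \eqref{eq:fallback}. Otherwise choose $k$ with $2^k\le\delta_x<2^{k+1}$, and consider two cases.

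\emph{Case 1: $\av{F_{J_k^-}}\ge1/b+5\theta$.} Then $J_k^-\ge1$, and \eqref{eq:anchor} with $J=J_k^-$ gives
\[
\min_j\gk{\pi_x}{c_j}\le\frac{1+4\theta}{1/b+4\theta}\,\delta_x\le b\,\delta_x .
\]

\emph{Case 2: $\av{F_{J_k^-}}<1/b+5\theta$.} Since $J(x)\le J_k^+$, \eqref{eq:span} implies
\[
\av{\mathsf P_k}\ge\av{F_{J_k^+}-F_{J_k^-}}\ge1/a-6\theta>0 .
\]
In particular $r_k\ge1$, and
\[
-\av{\log\omega_k}\le\log(2d)-(1/a-6\theta)\log(d/r_k).
\]
We have $n_k\delta_x\ge1$ and $(n_k-1)\delta_x\le2$, so Lemma \ref{lem:sample} applies with $\alpha=a+\theta$. Using $6a\theta\log d\le1/2$ and $\theta(2+\log(2d))\le1/4$, we get
\[
\lambda\le a\log(2e^2d)-\log(d/r_k)+1\le4a\log(ed).
\]
Hence $\lambda^2e^\lambda\le N_k$. With probability at least $1-\theta/(2\Gamma a^2)$, some draw $c$ at scale $k$ therefore satisfies $\gk{\pi_x}{c}\le\beta\delta_x$. On the complementary event we use \eqref{eq:fallback}. This gives
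\[
\EE\min_{c\in\mathcal C}\gk{\pi_x}{c}\le\Big(\beta+\frac{\theta}{a^2}\Big)\delta_x\le b\,\delta_x,
\]
because $b-\beta=\theta/((a-1)(a-1+\theta))\ge\theta/a^2$. Part $(i)$ is proved.

\subsubsection{All distributions at once}
Take $P_1,\dots,P_r\in\cP(\cX)$ and a probability vector $(w_i)_{i\le r}$. For small $\epsilon>0$, the vector $P_0\coloneqq(Q-\epsilon\sum_iw_iP_i)/(1-\epsilon)$ is a distribution, and $\kl{P_0}{Q}=O(\epsilon^2)$. Let $Y$ equal $i\ge1$ with probability $\epsilon w_i$ and $0$ otherwise, and let $X$ have law $P_i$ given $Y=i$. Then $X\sim Q$. By Part $(i)$, some partition into at most $M_a(d)$ classes satisfies
\[
\epsilon\sum_iw_i\Delta_f(P_i)\le b\epsilon\sum_iw_i\Delta_\varphi(P_i)+b\,\kl{P_0}{Q}.
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\min_f\sum_iw_i(\Delta_f(P_i)-b\Delta_\varphi(P_i))\le0$. By the minimax theorem for finite games, some distribution on partitions satisfies \eqref{eq:main} for $P_1,\dots,P_r$. For each $P$, the distributions on partitions satisfying \eqref{eq:main} form a closed subset of a fixed compact simplex. These subsets have the finite intersection property, so they have a common point. This proves Part $(ii)$.

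\subsection{Proof of Corollary \ref{cor:main}}
Part $(i)$ follows from Theorem \ref{thm:main}$(i)$, since a partition is an embedding into an orthonormal basis. For Part $(ii)$, take $a=2/\eta$ in \eqref{eq:main}. Then $b=2/(2-\eta)$ and $1-b(1-\eta)=\eta/(2-\eta)$.

For Part $(iii)$, draw $f$ as in \eqref{eq:main}, independently of the sample. Let $M$ be its number of nonempty classes, and let $n_z$ be the number of samples in class $z$. Put
\[
\hat P(x)\coloneqq\frac{Q(x)}{Q_f(f(x))}\cdot\frac{n_{f(x)}+1}{n+M}.
\]
Then $\mathsf D_{\mathsf{KL}}(P\|\hat P)=\Delta_f(P)+\mathsf D_{\mathsf{KL}}(P_f\|\hat P_f)$. Given $f$, the binomial counts satisfy $P_f(z)\,\EE[1/(n_z+1)]\le1/(n+1)$. By Jensen's inequality, the last divergence has expectation at most $\log\frac{n+M}{n+1}\le\frac{M}{n+1}$.

\subsection{Proof of Theorem \ref{thm:same} and Corollary \ref{cor:softmax}}\label{sec:pfsame}
Let $R(x,x')\coloneqq\av{E_{x'}}$. This is a Markov kernel, and $Q(x)R(x,x')$ is symmetric because $\cT_\sigma$ is self-adjoint. Let $(X,X')$ have this symmetric law. By (F3), there is a random map $g$ with at most $d$ values such that $(X,g(X))$ has the law of $(X,X')$ when $g$ is independent of $X$.

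By continuity we may assume $P>0$. Let $u=\sqrt h$, and let $S\in\cP(\cX)$ be proportional to $Qu$. By symmetry, $\cR\rho_S/S=Ru/u$. Apply Proposition \ref{prop:dec} with $\tau=\rho_S$, together with $\qrel{\rho_P}{\rho_S}\le\kl PS$. This gives
\[
\Delta_\varphi(P)\ge\sum_xP(x)\log\frac{u(x)}{Ru(x)}\ge1-\sum_xQ(x)u(x)Ru(x)=\frac12\EE\big(u(X)-u(X')\big)^2,
\]
which is \eqref{eq:hell}.

Next, $\Delta_g(P)=\sum_xQ(x)\Psi(h(x),\bar h(x))$, where $\bar h(x)$ is the $Q$-mean of $h$ on the class of $x$. Since the mean is the best center,
\[
\EE\,\Delta_g(P)\le\EE\,\Psi\big(h(X),h(X')\big)=\frac12\EE\Big[\big(h(X)-h(X')\big)\log\frac{h(X)}{h(X')}\Big].
\]
For $s>t>0$ and $\ell=\log(s/t)$, we have
\[
(s-t)\ell=\ell\coth(\ell/4)\big(\sqrt s-\sqrt t\big)^2\le(4+\ell)\big(\sqrt s-\sqrt t\big)^2 .
\]
Together with \eqref{eq:hell}, this proves the second claim of the theorem.

For the corollary, write $P_w(x)/Q(x)=h_w(x)=\exp(\langle w,v_x\rangle-\psi(w))$, where $|\psi(w)|\le1$. Then
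\[
\big|\sqrt{h_w(x)}-\sqrt{h_w(x')}\big|\ge\frac{1}{2e}\,|\langle w,v_x-v_{x'}\rangle| .
\]
The law of $g$ does not depend on $w$. Averaging \eqref{eq:hell} over $w$ therefore gives
\[
2\,\EE\,\Delta_\varphi(P_w)\ge\frac{\kappa}{4e^2}\,\EE\norm{v_X-v_{g(X)}}^2\ge\frac{\kappa}{4e^2}V_d .
\]
For the upper bound, take an optimal $d$-means partition $f$. Its centers $c_j$ may be taken in the unit ball. On class $j$, replace the mean of $h_w$ by $\exp(\langle w,c_j\rangle-\psi(w))$. Since $\Psi(e^s,e^t)\le e^2(s-t)^2/2$ for $s,t\le2$, we obtain $\EE\,\Delta_f(P_w)\le e^2\kappa V_d/2$.

\subsection{Proof of Theorem \ref{thm:lower}}
Choose an integer $q\ge2$ with $2e^2a^2\log^2(eq)\le q-1$ and $q=O(a^2\log^2(2a))$. For an integer $r\ge2$, put $k=qr$ and $d=\binom kr$. Then $d\ge8$ and $\log d\le r\log(eq)$. Let $X$ be uniform on $\{-1,1\}^k$. Let $Y$ consist of an independent uniform pair $\{i,j\}$ of distinct coordinates and the product $X_iX_j$. Thus $\MI(X;Y)=\log2$. Define
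\[
\varphi_x\coloneqq d^{-1/2}\sum_{S\subseteq\{1,\dots,k\},\,|S|=r}\Big(\prod_{l\in S}x_l\Big)|S\rangle .
\]
Then $\sigma=I/d$. Given $Y$, the embedded state is $(I\pm T_{ij})/d$, where $T_{ij}$ has entry $1$ at $(S,S')$ if $S\triangle S'=\{i,j\}$ and entry $0$ otherwise. The nonzero eigenvalues of $T_{ij}$ are $\pm1$, each with multiplicity $\nu d/2$, where
\[
\nu\coloneqq\frac{2r(k-r)}{k(k-1)}\in[1/q,1).
\]
Hence $L_\varphi=(1-\nu)\log2>0$.

Let $f$ have at most $M=d^a$ classes, with probabilities $\alpha_z>0$, and put $m_{z,ij}=\EE[X_iX_j\mid f(X)=z]$. Given $f(X)=z$, the sign $X_iX_j$ has divergence at most $m_{z,ij}^2\log2$ from a uniform sign. Hence
\[
\MI(f(X);Y)\le\frac{2\log2}{k(k-1)}\sum_z\alpha_z\sum_{i<j}m_{z,ij}^2 .
\]
The hypercontractive inequality \citep[Chapter 9]{ODonnell} states that $\sum_S\epsilon^{|S|}\hat F(S)^2\le\norm{F}_{1+\epsilon}^2$ for real functions $F$ on the uniform cube and $0\le\epsilon\le1$. Apply it to the indicator of class $z$, with $\epsilon=1/\log M\le1/2$. This gives $\sum_{i<j}m_{z,ij}^2\le\epsilon^{-2}\alpha_z^{-2\epsilon}$. By concavity, $\sum_z\alpha_z^{1-2\epsilon}\le M^{2\epsilon}=e^2$. Therefore
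\[
\MI(f(X);Y)\le\frac{2e^2\log^2M}{k(k-1)}\log2\le\frac{e^2a^2\log^2(eq)}{q-1}\,\nu\log2\le\frac\nu2\log2 .
\]
It follows that $L_f\ge(1-\nu/2)\log2\ge(1+1/(2q))L_\varphi$. Letting $r$ vary gives infinitely many $d$.

\section{Concluding Remarks}
We compared covariance embeddings with hard partitions through the divergence from a fixed reference that they lose. Up to any fixed factor larger than one in this loss, non-orthogonal vectors save at most a polynomial in size. The exponent tends to one as the factor grows. The comparison uses quantum relative entropy, the criterion underlying the QMLP. It places no restriction on a decoder that reads the coordinates of $\varphi_x$ as classical numbers.

Two quantitative questions remain open. The first is whether $O(d)$ classes always achieve an absolute constant factor. Theorem \ref{thm:same} gives this for bounded likelihood ratios, while Theorem \ref{thm:main} gives it up to logarithms in general. The second is the exact number of classes needed for factor $1+\eta$, where Theorems \ref{thm:main} and \ref{thm:lower} leave a roughly quadratic gap in the exponent. Our construction also samples the label $Y$ repeatedly and conditions on the outcomes, so it does not cover quantum labels.

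\end{document}
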